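# Conditionally Tight Bounds on Efficiently Computable Centroid Sets for $k$-median and $k$-means in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to cluster a large dataset is to extract a small summary and run a sequential algorithm on it. When centers must be input points, an accurate summary should be an *$\epsilon$-centroid set*, that is, it should contain a $(1+\epsilon)$-approximate solution. For $k$-median and $k$-means on $n$ points of doubling dimension $D$, the size of the summaries of Mazzetto, Pietracaprina and Pucci grows as $k(c/\epsilon)^{2D}\log^2 n$. We determine how far this can be reduced in time polynomial in the input length and in $1/\epsilon$. We give a deterministic sequential construction of size $2^{O(D)}k\epsilon^{-D}$. We prove that size $o(k\epsilon^{-D})$ is impossible for every fixed integer $D\ge1$, under a hypothesis on Clique implied by the randomized Exponential Time Hypothesis. In contrast, coresets that only preserve costs can have size linear in $D$. We also show that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, summaries of arbitrary form cannot yield a $(1+\epsilon)$-approximation with $O(k\epsilon^{-D+\gamma})$ bits, for any $\gamma>0$. Finally, under the randomized Strong Exponential Time Hypothesis, we bound from below the local memory of MapReduce algorithms that do polynomial work and preserve the ratio of a black-box sequential solver called with at most $k$ centers.

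## 1 Introduction

Center-based clustering represents a dataset by a few of its elements, and it is among the most widely used tools of data analysis. Its accurate sequential algorithms are too expensive for very large inputs. In frameworks such as MapReduce, the data are therefore first condensed by a cheap procedure, and the expensive algorithm sees only the result.

We consider the *$k$-median* and *$k$-means* problems in metric spaces. Given a set $P$ of $n$ points, one must choose at most $k$ centers in $P$ so as to minimize the sum of the distances (resp., squared distances) from each point to its nearest center.

A summary for these problems has two jobs. It must estimate the cost of candidate solutions, which is the job of a *coreset*. It must also contain good centers, which is the job of a *centroid set*. Mazzetto, Pietracaprina and Pucci [26] construct a set with both properties, and thereby turn any sequential $\alpha$-approximation into a 3-round $(\alpha+O(\epsilon))$-approximation. The size of their set carries a factor $(c/\epsilon)^{2D}$, where $D$ is the doubling dimension. Sampling does the first job with size only linear in $D$, so one may hope to remove the exponential factor altogether.

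This paper shows that, under standard complexity assumptions, the second job requires such a factor, and that the right order of growth is $k\epsilon^{-D}$.

### 1.1 Related work

Centroid sets originate in work on Euclidean clustering by Matoušek [25] and by Har-Peled and Mazumdar [20]. For doubling metrics, Huang et al. [22] obtain centroid sets of size independent of $n$, with a factor $(1/\epsilon)^{O(D)}$. The construction of [26] has size $O(L^2k(c/\epsilon)^{2D}\log^2n)$ on $L$ machines. For $k$-means, Dandolo et al. [11] improve the dependence on $L$, but keep the exponent $2D$ and the logarithms.

Known lower bounds on size concern other objects. Cost-preserving coresets have size $\tilde O(kD\epsilon^{-2})$ [10], and lower bounds for them appear in [9, 21]. Prabhu et al. [28] prove a nearly logarithmic lower bound for approximation preserving coresets. Bhattacharya et al. [2] show that, in $\mathbb R^d$ with $d$ fixed, order $k\epsilon^{-d}\log n$ centers may be needed to bring the cost down to $\epsilon$ times the $k$-median optimum. This limits the *bounded coresets* used inside [26], but it does not limit centroid sets.

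Indeed, an optimal solution is itself a centroid set of size $k$, so any lower bound must be computational. When both $\epsilon$ and $D$ are constants, the approximation schemes of [6, 16] even find a centroid set of size $k$, though not in time polynomial in $1/\epsilon$. Lower bounds on running time are known in Euclidean spaces [5, 8] and in general metrics [7]. Since $D\le\lceil\log_2 n\rceil$ and a small centroid set can be searched exhaustively, the latter point to a factor $2^{\Omega(D)}$. They do not identify its base, nor the exponent of $1/\epsilon$ for fixed $D$.

Our proofs borrow several ideas. Encoding coverage by two distance values goes back to Guha and Khuller [19], and codes are used to create gaps in parameterized covering problems in [23]. Refuting a preprocessing routine by iterating it is in the spirit of [4]. Arbitrary summaries include the approximate kernels of [24], and we model them by the oracle protocols of Dell and van Melkebeek [13], who build on [15]. Our analysis of these protocols adapts the sensitivity and minimax method of Drucker [14], with random switches as in Dell's version [12]. The reduction from satisfiability follows Pătraşcu and Williams [27].

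### 1.2 Our contribution

All results hold for both problems, and the lower bounds hold against randomized algorithms.

Our main result (Theorem 3.3) assumes the Clique Hypothesis, a form of $\mathrm{FPT}\ne\mathrm{W}[1]$ stated in Section 2. It says that, for every fixed integer $D\ge1$, no polynomial-time algorithm computes $\epsilon$-centroid sets of size $o(k\epsilon^{-D})$. The factor $\epsilon^{-D}$ remains necessary if time and size may depend arbitrarily on $k$. When $D$ is not fixed, the base $1/\epsilon$ cannot be replaced by $o(1/\epsilon)$, even if time and size may have an arbitrary extra factor depending on $k$ and $\epsilon$.

We match the lower bound with a deterministic sequential construction of size $2^{O(D)}k\epsilon^{-D}$, which does not need to know $D$ (Theorem 3.6). Thus, for centroid sets, the exponent in [26] can be halved and the logarithms removed, and under the hypothesis no further asymptotic gain is possible for fixed $D$.

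We then consider two ways of avoiding centroid sets. The first is to use a summary that is not a subset of the input. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, a polynomial-time algorithm cannot obtain a $(1+\epsilon)$-approximation by sending $O(k\epsilon^{-D+\gamma})$ bits to an all-powerful coordinator. This holds for every $\gamma>0$, with $k$ any fixed positive power of $1/\epsilon$ (Theorem 3.7).

The second is to call a sequential solver many times on small instances. Under the randomized Strong Exponential Time Hypothesis, polynomial time and an exact solver for instances with at most $k$ centers and $f(k)n^b\epsilon^{-aD}$ points do not suffice when $a+b<1$ (Theorem 3.8). This bounds the local memory of black-box algorithms like those of [26], in any number of rounds.

**Organization of the paper.** Section 2 gives definitions, two auxiliary lemmas and the complexity assumptions. Section 3 first describes the hard instances. It then proves the lower bound for centroid sets (Subsection 3.1), the matching upper bound (Subsection 3.2), and the bounds for arbitrary summaries (Subsection 3.3) and MapReduce algorithms (Subsection 3.4). Section 4 concludes.

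## 2 Preliminaries

Let $z=1$ for $k$-median and $z=2$ for $k$-means. For sets $X,S$ in a metric space, let $\mathrm{cost}_X(S)=\sum_{x\in X}d(x,S)^z$. A *solution* of the instance $(P,k)$ is a nonempty set $S\subseteq P$ with $|S|\le k$. We write $n=|P|$, and $\mathrm{OPT}$ for the least cost $\mathrm{cost}_P(S)$ of a solution. Instances are given by their distance matrices. Throughout, $\epsilon\in(0,1)$, and *polynomial* means polynomial in the input length and $1/\epsilon$.

**Definition 2.1.** A set $C\subseteq P$ is an *$\epsilon$-centroid set* of $(P,k)$ if it contains a solution of cost at most $(1+\epsilon)\mathrm{OPT}$.

Balls are closed, and $D$ is always a positive integer. A metric space has *doubling dimension at most $D$* if each of its balls is covered by $2^D$ balls of half the radius. We use the standard packing bound [26, Lemma 3.2]: for $0<r<R$, a ball of radius $R$ contains at most $(4R/r)^D$ points with pairwise distances greater than $r$.

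The following lemma lets us combine spaces without increasing the dimension.

**Lemma 2.2.** *Let a metric space be partitioned into at most $2^D$ parts, each of doubling dimension at most $D$ and diameter at most $R/2$. If points in different parts are at distance at least $R$, then the space has doubling dimension at most $D$.*

*Proof.* A ball of radius less than $R$ is a ball of one part. A ball of radius $r\ge R$ is covered by taking one ball of radius $r/2$ in each part. ∎

We apply the lemma in two ways.

First, let $H_h$ be the set of strings of length $h$ over $2^D$ symbols. Two distinct strings whose longest common prefix has length $i$ are at distance $2^{h-i}$. Nonzero distances lie in $[2,2^h]$, and $\mathrm{cost}_{H_h}(\{x\})$ is the same for all $x\in H_h$. By induction, every nonempty subset of $H_h$ has doubling dimension at most $D$.

Second, suppose we have $s$ spaces of doubling dimension at most $D$ and diameter at most $R/2$. To *arrange them at scale $R$*, give them distinct binary names of length $g=\lceil\log_2s\rceil$. If the longest common prefix of two names has length $i$, set all distances between the two spaces to $R2^{g-1-i}$. These distances lie in $[R,sR]$. The result is a metric space, and repeated use of Lemma 2.2 shows that its doubling dimension is at most $D$.

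Our reductions pass through the following problem.

**Definition 2.3.** A *coverage instance* consists of a finite nonempty universe $U$ and $q$ nonempty lists of subsets of $U$. A *selection* picks one entry from each list, and it is a *cover* if the union of the chosen sets is $U$. The instance is *$\eta$-robust*, for $\eta\in(0,1]$, if every selection that is not a cover misses at least $\eta|U|$ elements.

**Lemma 2.4.** *Let $\kappa\ge3$, and let $G$ be a $\kappa$-partite graph with at least one and at most $M$ edges between each pair of classes. In time polynomial in $|G|$ and $M$, one can build a $1/(4\kappa^3)$-robust coverage instance with $|U|=O(\kappa^3\log(\kappa M))$ and $q=\binom\kappa2$ lists. Each list has one entry for each edge between a given pair of classes, and a selection is a cover exactly when its edges form a $\kappa$-clique.*

*Proof.* There are at most $2qM$ non-isolated vertices. Assign them binary words of length $\ell=\lceil8\ln(2qM)\rceil$ with pairwise Hamming distance at least $\ell/4$. A greedy search succeeds, since a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of all words.

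The universe consists of the tuples $(a,b,b',i)$, where $a,b,b'$ are distinct classes and $1\le i\le\ell$. Such a tuple is covered by two kinds of edges:

- edges between $a$ and $b$ whose endpoint in $a$ has $i$-th bit 1;
- edges between $a$ and $b'$ whose endpoint in $a$ has $i$-th bit 0.

If the selected edges agree on their endpoint in every class, they form a clique and cover $U$. Otherwise, for some $a,b,b'$, the edges selected for $\{a,b\}$ and $\{a,b'\}$ have different endpoints in $a$. For each of the at least $\ell/4$ positions $i$ where the two words differ, one of $(a,b,b',i)$ and $(a,b',b,i)$ is missed. The claim follows from $|U|\le\kappa^3\ell$. ∎

Besides $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we use two assumptions, both for bounded-error randomized algorithms.

- **Clique Hypothesis.** There is no constant $c$ such that, for every fixed $\kappa$, a $\kappa$-clique in a $\kappa$-partite graph with $v$ vertices can be detected in time $O(v^c)$. This follows from the randomized Exponential Time Hypothesis by the standard reduction [3].
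- **Strong Exponential Time Hypothesis (SETH).** There is no $\gamma>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $v$ variables can be decided in time $O(2^{(1-\gamma)v})$.

## 3 Bounds on the size of summaries

Our lower bounds rest on one family of instances. Since all points of $H_h$ are equally good centers for $H_h$, a copy of $H_h$ demands one center while leaving a free choice among $2^{Dh}$ positions. A few distant points evaluate these choices through perturbations of relative size about $2^{-h}$. At precision about $2^{-h}$, each center therefore selects an entry from a list of length $2^{Dh}$.

Fix integers $D,h\ge1$ and $k\ge q\ge1$, and let $\eta\in(0,1]$. Put
$$N=2^{Dh},\qquad m=\lfloor k/q\rfloor,\qquad \Delta=q2^{h+3},\qquad \theta=\frac{\eta}{2^{21}q^3},\qquad \epsilon=\theta2^{-h}. \tag{1}$$
Suppose we are given $m$ coverage instances. Each is $\eta$-robust, has $q$ lists of length at most $N$, and has a universe of size at most $N/(256q^2)$. From each one we build a *gadget* as follows.

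1. For each list, take a copy of $H_h$, called a *block*. Label its points with the entries of the list, using every entry at least once. Let $F$ be the arrangement of the $q$ blocks at scale $2^{h+2}$.
2. Let $W$ be a subset of a further copy of $H_h$, whose size is the largest multiple of $|U|$ not exceeding $N/(256q^2)$. Label its points with the elements of $U$, using each equally often.
3. For $x\in W$ and $y\in F$, let $d(x,y)=\Delta$ if the label of $x$ belongs to the label of $y$, and $d(x,y)=\Delta+1$ otherwise.

The set $P$ is the arrangement at scale $4\Delta$ of the $m$ gadgets and $k-mq$ additional unlabeled blocks. It contains exactly $k$ blocks, and it can be built in time polynomial in $kN$.

**Lemma 3.1.** *$P$ is a metric space of doubling dimension at most $D$, and $n\le2kN\le2k\epsilon^{-D}$.*

*Proof.* In a gadget, both $F$ and $W$ have diameter at most $\Delta/2$. A triangle meeting both has two sides in $\{\Delta,\Delta+1\}$ and a third side in $[2,\Delta/2]$, so it satisfies the triangle inequality. Lemma 2.2 with $R=\Delta$ bounds the dimension of the gadget. Its diameter is at most $\Delta+1\le2\Delta$, so the final arrangement is legitimate. Finally, $n\le(k+m)N$ and $N=(\theta/\epsilon)^D$. ∎

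Fix an ordering of $P$, and let $S$ be a solution. In each block that meets $S$, call the first point of $S$ *principal*. We say that $S$ *solves* a gadget if it meets all $q$ of its blocks and the labels of their principal points form a cover. A gadget is *coverable* if its coverage instance has a cover.

**Lemma 3.2.** *A $(1+\epsilon)$-approximate solution of $(P,k)$ solves all but at most $m/1000$ of the coverable gadgets.*

*Proof.* Let $B=N2^{hz}$. Call a solution *regular* if it has one point in each block. In a regular solution, each block is served by its own center, at a cost that is at most $B$ and does not depend on the center. Each set $W$ is served from its own gadget, at cost
$$|W|\big(\Delta^z+\phi\,((\Delta+1)^z-\Delta^z)\big),$$
where $\phi$ is the fraction of the universe missed by the selection. This is at most $B$, because $\Delta+1\le16q2^h$. Hence
$$\mathrm{OPT}\le(k+m)B\le4qmB.$$
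We also have $|W|\ge N/(512q^2)$ and $(\Delta+1)^z-\Delta^z\ge2^{h(z-1)}$. So, in a regular solution, replacing a selection that is not a cover by a cover saves at least
$$\psi=\frac{\eta B}{512\,q^22^h}\le B.$$

Now let $S$ be any solution, and suppose it misses $e$ blocks. Then it has at most $e$ non-principal points. Let $S'$ be a regular solution consisting of the principal points and one point from each missed block. We compare the two solutions piece by piece.

- A missed block costs at least $N2^{(h+2)z}\ge4B$ under $S$, and at most $B$ under $S'$.
- A block with exactly one point of $S$ costs the same under both.
- A set $W$ whose gadget contains no non-principal point of $S$ costs no less under $S$ than under $S'$.
- At most $e$ blocks and $e$ sets $W$ remain, and each costs at most $B$ under $S'$.

Therefore $\mathrm{cost}_P(S)\ge\mathrm{cost}_P(S')+eB$.

Suppose $y$ coverable gadgets are not solved by $S$. At least $y-e$ of them have no missed block, and in these the selection made by $S'$ is not a cover. Thus $\mathrm{cost}_P(S')\ge\mathrm{OPT}+(y-e)\psi$, and so $\mathrm{cost}_P(S)\ge\mathrm{OPT}+y\psi$. If $S$ is $(1+\epsilon)$-approximate, then $y\le4\epsilon qmB/\psi=m/1024$. ∎

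### 3.1 A lower bound for centroid sets

A small centroid set of $P$ need not reveal a cover, but it tells us which list entries can be discarded. The shorter lists can be embedded again with smaller $N$, and the process repeated.

**Theorem 3.3.** *Assume the Clique Hypothesis. Let $f$ be any function, and let $\delta(\epsilon)\to0$ as $\epsilon\to0$. For $k$-median and for $k$-means, no randomized algorithm that outputs an $\epsilon$-centroid set with probability at least $1/2$ has any of the following guarantees on inputs of doubling dimension at most $D$.*

*(a) For some fixed $D$: polynomial time and size at most $\delta(\epsilon)\,k\epsilon^{-D}$ whenever $k=k(\epsilon)$. Here $k(\epsilon)\le\epsilon^{-O(1)}$ is any prescribed polynomial-time computable function that tends to infinity as $\epsilon\to0$.*

*(b) For some fixed $D$: time $f(k)$ times a polynomial, and size at most $f(k)\,\delta(\epsilon)\,\epsilon^{-D}$.*

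*(c) For all $D$: time $f(k,\epsilon)$ times a polynomial independent of $D$, and size at most $f(k,\epsilon)\,(\delta(\epsilon)/\epsilon)^D$.*

*This holds even if the algorithm is only required to work when $n\le2k\epsilon^{-D}$.*

*Proof.* Suppose such an algorithm exists. Fix $\kappa\ge3$, let $q=\binom\kappa2$ and $\eta=1/(4\kappa^3)$, and define $\theta$ by (1).

We describe a *pruning step*. It takes a $\kappa$-partite graph $G$ with at least one and at most $M$ edges between each pair of classes, where $M$ exceeds a sufficiently large constant $M_0=M_0(\kappa)$. First choose the remaining parameters in (1).

- In cases (a) and (b), let $h$ be the least integer with $2^{Dh}\ge M$, so that $N\le2^DM$. Let $k=k(\epsilon)$ in case (a), and $k=q$ in case (b). Then $\epsilon^{-D}\le(2/\theta)^DM$, and $\epsilon\to0$ as $M\to\infty$. For large $M$ we have $q\le k\le2qm$, so the promised size is $o(mM)$.
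- In case (c), let $k=q$ and fix $h\ge1$ with $\delta(\theta2^{-h})\le\theta/2$. Let $D$ be the least integer with $2^{Dh}\ge M$, so that $N\le2^hM$. The promised size is at most $f(q,\epsilon)2^{(h-1)D}\le f(q,\epsilon)2^{h-D}M$. This is $o(M)$, since $h$ and $\epsilon$ are fixed while $D\to\infty$.

We may thus choose $M_0$ so that the promised size is at most $mM/8$ and the universe in Lemma 2.4 has at most $N/(256q^2)$ elements.

Build $P$ from $m$ copies of the coverage instance of $G$, and run the algorithm to obtain a set $C$. Pick a gadget uniformly at random, and keep only those edges of $G$ that label points of $C$ in its blocks. Abort if more than $M/2$ edges remain, or if some pair of classes has no edge left.

Suppose $G$ has a $\kappa$-clique, so that every gadget is coverable. With probability at least $1/2$, the set $C$ is an $\epsilon$-centroid set of the promised size. It then contains a solution that solves all but a $1/1000$ fraction of the gadgets, by Lemma 3.2. Moreover, at most a quarter of the gadgets contain more than $M/2$ points of $C$. Hence, with probability at least $\frac12(1-\frac14-\frac1{1000})>\frac14$, the step does not abort and a $\kappa$-clique survives.

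Given a graph with $v$ vertices and an edge between each pair of classes, start with $M=v^2$. Repeat the step, replacing $M$ by $\lfloor M/2\rfloor$ each time, until $M\le M_0$. Then search exhaustively. There are at most $2\log_2v$ steps, so if a clique exists, one is found with probability at least $v^{-4}$. Edges are only deleted, so no false clique is reported. We repeat the whole procedure $2v^4$ times.

Every instance built has $n$ and $1/\epsilon$ bounded by a polynomial in $v$ whose degree does not depend on $\kappa$. The factors involving $f$ depend only on $\kappa$. The total time is therefore $O(v^c)$ with $c$ independent of $\kappa$, contradicting the hypothesis. The restriction on $n$ follows from Lemma 3.1. ∎

Because of the restriction on $n$, part (b) also excludes size $f(k)\epsilon^{-D+\gamma}\log^{O(1)}n$ for every $\gamma>0$. Part (a) shows that $k$ and $\epsilon^{-D}$ must be multiplied. For example, it excludes size $O(k\epsilon^{-2}+\sqrt k\,\epsilon^{-D})$ for $D\ge3$.

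### 3.2 A centroid set of matching size

As in [20, 26], we start from a constant-factor solution and cover rings around its centers with small balls. Using the same relative precision in every ring costs a logarithmic factor. Instead, we give each ring a weight, cover light rings more coarsely, and show that the weights sum to $O(k)$.

Let $T$ be a solution of cost $A\le\beta\,\mathrm{OPT}$, with $\beta=O(1)$, computed deterministically in polynomial time by local search [1, 29]. If $A=0$ we return $T$, so assume $A>0$.

Order $T$ by farthest-first traversal [18]. For $j\in\mathbb Z$, let $T_j$ consist of the first point and of all points whose distance from the set of their predecessors exceeds $2^j$. Then $T_{j+1}\subseteq T_j$, distances within $T_j$ exceed $2^j$, and each point of $T$ is within $2^j$ of $T_j$. For $t\in T_j$, let $\mathrm{sep}(t,j)=d(t,T_j\setminus\{t\})$, which is infinite if $|T_j|=1$. Define
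$$Q(t,j)=\{p\in P:\ 2^{j+1}<d(p,t)<\mathrm{sep}(t,j)/2\},$$
$$w(t,j)=\min\Big\{1,\ \frac{2^j}{\mathrm{sep}(t,j)}+\frac kA\sum_{p\in Q(t,j)}2^jd(p,t)^{z-1}\Big\}.$$

The *ring* $P(t,j)$ consists of the points $x\in P$ with $2^{j+3}\le d(x,T)<2^{j+4}$ whose nearest point in $T_j$ is $t$, with ties broken arbitrarily. The rings partition $P\setminus T$, so at most $n$ are nonempty. Every $x\in P(t,j)$ satisfies
$$8\cdot2^j\le d(x,t)<17\cdot2^j\qquad\text{and}\qquad d(x,t)\le\tfrac98d(x,T). \tag{2}$$
A nonempty ring has positive weight, since either $\mathrm{sep}(t,j)$ is finite or the ring is contained in $Q(t,j)$. Let $\epsilon'=\epsilon/(30000\beta)$.

> **Algorithm 1:** `CoverWeightedRings`
>
> 1. Set $C\leftarrow T$.
> 2. For each nonempty ring $P(t,j)$:
>    - set $Y\leftarrow\{t\}$;
>    - scan the ring, adding $x$ to $Y$ whenever $d(x,Y)>\epsilon'2^j/w(t,j)$;
>    - set $C\leftarrow C\cup Y$.
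> 3. Return $C$.

**Lemma 3.4.** $\sum_{j\in\mathbb Z}\sum_{t\in T_j}w(t,j)\le16k$.

*Proof.* Fix $j$ and $i\ge0$, and consider the points $t\in T_j$ with $2^{j+i}<\mathrm{sep}(t,j)\le2^{j+i+1}$. Map each of them that lies in $T_{j+i+2}$ to a nearest neighbor in $T_j$. Since distances within $T_{j+i+2}$ exceed $2^{j+i+2}$, this map is injective and its image avoids $T_{j+i+2}$. So there are at most $2|T_j\setminus T_{j+i+2}|$ points under consideration. A point of $T$ lies in $T_j\setminus T_{j+i+2}$ for at most $i+2$ values of $j$. Hence
$$\sum_j\sum_{t\in T_j}\frac{2^j}{\mathrm{sep}(t,j)}\le\sum_{i\ge0}2^{-i}\cdot2(i+2)k=12k.$$

If $p\in Q(t,j)$, then $t$ is the unique nearest point to $p$ in $T_j$. It follows that
$$d(p,T)\ge d(p,t)-2^j>d(p,t)/2>2^j.$$
Thus, for fixed $p$, the terms $2^jd(p,t)^{z-1}$ with $p\in Q(t,j)$ sum to at most
$$2d(p,T)^{z-1}\sum_{j:\,2^j<d(p,T)}2^j\le4d(p,T)^z.$$
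Summing over $p$ and multiplying by $k/A$ gives $4k$. ∎

**Lemma 3.5.** *For every $c\in P$ and $K\subseteq P$, there is a point $c'\in C$ with*
$$\mathrm{cost}_K(\{c'\})\le\mathrm{cost}_K(\{c\})+362\,\epsilon'\big(A/k+36\,\mathrm{cost}_K(\{c\})+36\,\mathrm{cost}_K(T)\big).$$

*Proof.* If $c\in T$, take $c'=c$. Otherwise let $c\in P(t,j)$, and write $u=2^j$, $w=w(t,j)$ and $a_p=d(p,t)$. We may assume $\mathrm{cost}_K(\{t\})>\mathrm{cost}_K(\{c\})$, since otherwise $c'=t$ works. Let
$$K_0=\{p\in K:a_p\le2u\},\qquad \Gamma=\sum_{p\in K\setminus K_0}u\,a_p^{z-1}.$$

By (2), moving the center from $c$ to $t$ saves at least $(6u)^z-(2u)^z\ge4u^z$ on each point of $K_0$. It loses at most $z\,a_p^{z-1}d(c,t)\le34u\,a_p^{z-1}$ on any other point $p$. Our assumption therefore gives $|K_0|u^z\le9\Gamma$.

The set $Y$ built for this ring contains a point $c'$ with $d(c,c')\le\epsilon'u/w$. Since $d(p,c')\le a_p+17u$,
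$$\mathrm{cost}_K(\{c'\})-\mathrm{cost}_K(\{c\})\le\frac{2\epsilon'u}w\sum_{p\in K}(a_p+17u)^{z-1}\le\frac{2\epsilon'}w\big(19|K_0|u^z+10\Gamma\big)\le\frac{362\,\epsilon'\,\Gamma}w.$$

We claim that $\Gamma\le w\,(A/k+2\,\mathrm{cost}_K(\{t\}))$. If $w=1$, this holds because $u<a_p$ outside $K_0$. If $w<1$, the points of $Q(t,j)$ contribute at most $wA/k$ to $\Gamma$. Every other point of $K\setminus K_0$ has $a_p\ge\mathrm{sep}(t,j)/2$, and so contributes at most $2u\,a_p^z/\mathrm{sep}(t,j)\le2w\,a_p^z$. This proves the claim.

Finally, (2) gives $a_p\le d(p,c)+\frac98d(c,T)\le3(d(p,c)+d(p,T))$. Hence $\mathrm{cost}_K(\{t\})\le18(\mathrm{cost}_K(\{c\})+\mathrm{cost}_K(T))$, and the lemma follows. ∎

**Theorem 3.6.** *For $k$-median and $k$-means in a metric space of doubling dimension at most $D$, an $\epsilon$-centroid set of size $2^{O(D)}k\epsilon^{-D}$ can be computed deterministically in polynomial time, without knowledge of $D$.*

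*Proof.* Apply Lemma 3.5 to each center of an optimal solution and its cluster. The resulting at most $k$ points of $C$ have cost at most
$$\mathrm{OPT}+362\,\epsilon'(37A+36\,\mathrm{OPT})\le(1+\epsilon)\mathrm{OPT}.$$
Consider a ring of weight $w$. If $\epsilon'/w\ge17$, it adds no point outside $T$. Otherwise, by the packing bound, it adds at most $(68w/\epsilon')^D\le w(68/\epsilon')^D$ points. Lemma 3.4 now gives $|C|\le k+16k(68/\epsilon')^D$. ∎

To obtain a summary that also estimates costs, add the points of $C$, with weight zero, to a coreset of size $\tilde O(kD\epsilon^{-2})$ from [10]. An $\alpha$-approximate solution of this weighted instance has ratio at most $\alpha(1+\epsilon)^2/(1-\epsilon)$ on $P$.

### 3.3 A lower bound for arbitrary summaries

A *summary protocol* consists of a randomized polynomial-time algorithm, which holds the instance, and a deterministic *coordinator* of unlimited computational power, which sees only the messages sent to it. They exchange any number of nonempty messages. The algorithm must then output a $(1+\epsilon)$-approximate solution with probability at least $1/2$. The *size* of the protocol is the maximum total number of bits sent to the coordinator. Replies are free.

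To obtain the product of $k$ and $\epsilon^{-D}$, we place different problems in different gadgets. The usual argument for OR-compositions [13, 15] does not apply directly, because an approximate solution may ignore the gadget containing the only positive instance. We therefore plant positive instances in a constant fraction of the gadgets.

We use the set lower bound protocol of Goldwasser and Sipser [17]. Given a circuit and a positive claimed count, this Arthur–Merlin protocol accepts if the circuit has at least that many satisfying inputs, and rejects if it has at most half as many. Both guarantees hold up to exponentially small error. We also use the standard fact that Arthur–Merlin protocols with polynomial advice recognize only languages in $\mathrm{NP/poly}$.

**Theorem 3.7.** *Fix an integer $D\ge1$ and reals $a,\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, neither $k$-median nor $k$-means has a summary protocol of size $O(k\epsilon^{-D+\gamma})$ for instances with $k=\lceil\epsilon^{-a}\rceil$, $n\le2k\epsilon^{-D}$ and doubling dimension at most $D$.*

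*Proof.* Let $\mathcal G_s$ be the set of $s$-partite graphs with $s$ labeled vertices in each class, so that $|\mathcal G_s|\le2^{s^4}$. Call such a graph *positive* if it has an $s$-clique, and *negative* otherwise. Deciding positivity is NP-complete. Assuming that the protocol exists, we show that the negative graphs form a language in $\mathrm{NP/poly}$. Throughout, $s$ is large.

*Parameters.* Fix a constant $c>\max\{8,\,2/a,\,(9D+4)/\gamma\}$. In (1), take
$$q=\tbinom s2,\qquad \eta=1/(4s^3),\qquad h=\lceil c\log_2s\rceil,\qquad k=\lceil\epsilon^{-a}\rceil\ge q.$$
Let $r=\lfloor N/(2s^2)\rfloor$. Then $k$, $N$ and $1/\epsilon$ are polynomial in $s$. Since $\theta=\Omega(s^{-9})$, we have $mr=\Omega(k\epsilon^{-D}s^{-9D-4})$. Since $\epsilon^\gamma\le s^{-c\gamma}$, the protocol has size $o(mr)$.

*The experiment.* Let $X$ be an $m\times r$ array of graphs from $\mathcal G_s$. Draw independent uniform bits $\sigma_{ij}$, called switches. For each row $i$, form the disjoint union of the graphs $X_{ij}$ with $\sigma_{ij}=1$, and add one isolated edge between each pair of classes. This graph has at most $rs^2+1\le N$ edges between each pair of classes. Its coverage instance from Lemma 2.4 has $O(s^3\log s)\le N/(256q^2)$ elements.

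Build $P$ from these $m$ coverage instances. Call an entry *active* if it is positive and its switch is 1. Gadget $i$ is coverable exactly when row $i$ has an active entry.

Run the protocol five times and keep the cheapest solution. Let the *transcript* consist of all messages in both directions, followed by $m$ flags, where flag $i$ is raised if this solution solves gadget $i$. The replies are determined by the messages sent to the coordinator, so the transcript has entropy $o(mr)$.

*Tests.* Fix $X$ and a position $(i,j)$. Let $\Pi_0$ be the distribution of the transcript given $\sigma_{ij}=0$. For $x\in\mathcal G_s$, let $\Pi_x$ be its distribution given $\sigma_{ij}=1$, with $X_{ij}$ replaced by $x$. Neither depends on the original entry $X_{ij}$.

A *test* is a tuple $(X,i,j,\tau)$ with $\Pi_0(\tau)>0$. Its *score* on $x$ is $\min\{1,\Pi_x(\tau)/\Pi_0(\tau)\}$. If $\tau$ is drawn from $\Pi_0$, the expected score is $1-\mathrm{TV}(\Pi_0,\Pi_x)$, where $\mathrm{TV}$ denotes total variation distance.

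Let $\mathcal D^+$ and $\mathcal D^-$ be arbitrary distributions on positive and negative graphs. Draw the entries of $X$ independently, from $\mathcal D^+$ with probability $1/(20r)$ and from $\mathcal D^-$ otherwise. Draw $(i,j)$ uniformly, and then draw $\tau$ from $\Pi_0$. We estimate the expected score of this random test.

*Negative graphs.* For every fixed $X$, the switches are independent. Their mutual informations with the transcript therefore sum to at most its entropy, which is $o(mr)$. By Pinsker's inequality, the term for $\sigma_{ij}$ is at least $\mathrm{TV}(\Pi_0,\Pi_{X_{ij}})^2/2$. So the average of these distances over all positions is $o(1)$, uniformly in $X$. Conditioning on $X_{ij}$ being negative, an event of probability at least $1/2$, shows that the expected score on $x\sim\mathcal D^-$ is $1-o(1)$.

*Positive graphs.* Each entry is active with probability $1/(40r)$. Under $\Pi_0$, flag $i$ can be raised only if another entry of row $i$ is active. Averaged over $X$, this has probability at most $1/40$.

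Drawing a transcript from $\Pi_x$, with $x\sim\mathcal D^+$, is the same as running the experiment conditioned on entry $(i,j)$ being active. If flag $i$ is then not raised, one of the following occurred.

1. All five runs failed. This has probability at most $1/32$.
2. Row $i$ has another active entry. This has probability at most $1/40$.
3. The solution is $(1+\epsilon)$-approximate, and $(i,j)$ is the only active entry in the row of an unsolved gadget. By Lemma 3.2, at most $m/1000$ positions have this property in any outcome. The event thus has unconditional probability at most $1/(1000r)$, and conditional probability at most $1/25$.

So the expected score on $x\sim\mathcal D^+$ is at most $\frac1{40}+\frac1{32}+\frac1{40}+\frac1{25}<\frac15$.

*The advice.* Consider the finite zero-sum game in which one player picks a test and the other picks $x\in\mathcal G_s$. The first player receives the score if $x$ is negative, and one minus the score if $x$ is positive. We have shown that the first player can obtain at least $4/5$ against any distribution on $x$. By the minimax theorem, one distribution on tests obtains at least $4/5$ against every $x$. By Hoeffding's inequality and a union bound, there is a list of $O(s^4)$ tests whose average score is at least $3/4$ on every negative graph and at most $1/4$ on every positive graph. The advice consists of these tests and their values $\Pi_0(\tau)$.

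*Verification.* Given a test, a graph $x$, the other switches and the coins of the algorithm, one can check in polynomial time whether the transcript equals $\tau$. It suffices to simulate the algorithm, reading the coordinator's replies from $\tau$. Hence $\Pi_x(\tau)$ is the number of satisfying inputs of a polynomial-size circuit, divided by a known power of two.

Merlin announces these counts. Arthur checks that they give an average score of at least $3/4$, and runs the set lower bound protocol in parallel on the nonzero claims. If $x$ is negative, the true counts are accepted with high probability. If $x$ is positive, claims that are all at most twice the true counts give an average score of at most $1/2$. So any list of claims that passes the first check contains one that is rejected with high probability.

Thus the negative graphs are in $\mathrm{NP/poly}$, and $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎

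### 3.4 Consequences for MapReduce algorithms

Theorem 3.7 bounds the total amount of information given to a solver. A MapReduce algorithm could instead call the solver many times, each time on an instance that fits in local memory. Our last result bounds the size of the largest call.

**Theorem 3.8.** *Assume SETH. Fix an integer $D\ge1$, reals $a,b\ge0$ with $a+b<1$, and a function $f$. Consider randomized algorithms that run in time $f(k)$ times a polynomial and have free access to an exact solver for weighted instances with at most $k$ centers and at most $f(k)n^b\epsilon^{-aD}$ points. No such algorithm computes, with probability at least $1/2$, a $(1+\epsilon)$-approximation for $k$-median (resp., $k$-means) in doubling dimension at most $D$.*

*Proof.* Take a CNF formula of fixed width with $v$ variables, and let $U$ be its set of clauses, so that $|U|=v^{O(1)}$. Split the variables evenly into $q$ groups, for a constant $q$ chosen below. For each group, form a list with one entry per assignment to the group, namely the set of clauses that the assignment satisfies. This coverage instance is $1/|U|$-robust, and its covers are the satisfying assignments.

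Use (1) with $k=q$, $\eta=1/|U|$, and the least $h$ such that $N\ge2^{\lceil v/q\rceil}$. The condition on $|U|$ holds for large $v$. There is a single gadget. By Lemma 3.2, if the formula is satisfiable, every $(1+\epsilon)$-approximate solution yields a satisfying assignment.

We have $n=O(N)$ and $\epsilon^{-D}=Nv^{O(1)}$. Each call to the solver therefore involves at most $N^{a+b}v^{O(1)}$ points, and we answer it by trying all sets of at most $q$ centers. The total time is
$$N^{c+(a+b)q}\,v^{O(1)}=2^{(a+b+c/q)v}\,v^{O(1)},$$
where $c$ is independent of $q$ and of the clause width. Choosing $q>c/(1-a-b)$ contradicts SETH. ∎

The algorithms of [26] do polynomial work, apart from calling a sequential solver on a locally stored instance with $k$ centers. They preserve the solver's ratio $\alpha$ up to $O(\epsilon)$ for every constant $\alpha$, including $\alpha=1$. By Theorem 3.8, under SETH, any MapReduce algorithm with these properties and local memory $f(k)n^b\epsilon^{-aD}$ has $a+b\ge1$, however many rounds it uses. In particular, local memory $n^{2/3}\,\mathrm{poly}(k,D,1/\epsilon)$ is impossible for such algorithms.

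The theorem does not cover machines with unrestricted local computation, nor algorithms that aim only at one particular ratio $\alpha>1$.

## 4 Conclusions

Centroid sets of size $2^{O(D)}k\epsilon^{-D}$ can be computed in polynomial time, and under the Clique Hypothesis this order cannot be improved for any fixed $D$. Under this hypothesis, the exponential dependence on the dimension in [26] is therefore inherent in retaining good centers, although it is unnecessary for estimating costs.

Two questions remain open. Our hard instances are perturbed ultrametrics, so they do not determine the optimal size in Euclidean spaces. Also, Theorem 3.6 counts points while Theorem 3.7 counts bits, and we do not know whether the latter bound is attained.
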